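# How Much Is "Enough"? Short Proofs of the Sample Bounds for Incrementally Improving Visualizations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *ISplit* algorithm of Rahman et al. draws a trendline from random samples by splitting one segment at a time. Their main result has two halves: a sample size that guarantees a nearly best split, and an $\Omega(\sqrt{k}/\epsilon^2)$ lower bound for finding a nearly best $k$-segment approximation. We give short proofs of both. The upper bound follows from one tail bound on a linear statistic, with the constant 288 reduced to 8. The lower bound uses no concentration inequality and no result on hypothesis testing. It gives the stronger bound $\Omega(k/\epsilon^2)$, allows adaptive sampling, and repairs a gap in the original argument.

## 1. INTRODUCTION

A trendline over a large table can be displayed long before the table has been scanned. In the IncVisage system of Rahman et al. [11], the display begins as one flat segment. Each iteration samples every group and makes the split that appears to reduce the squared error most. The analysis of this system turns on one question: ***how many samples are needed to place the segments almost as well as if the data were known?***

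**Illustrative Example.** Suppose three groups have means $(-1,x,1)$, where $x$ is small, and we may use two segments. Joining the middle group to its right neighbor gives mean squared error $(1-x)^2/6$. Joining it to its left neighbor gives $(1+x)^2/6$. The wrong choice costs $2|x|/3$, which is *linear* in $x$ although the error is quadratic. To lose at most $\epsilon$, we must learn $x$ to within about $\epsilon$, which takes about $1/\epsilon^2$ samples. Our upper bound shows that no split is much harder than this one. Our lower bound places many copies of it side by side.

**Contributions.** We reprove both halves of the main result of [11].

- *Upper bound* (Theorem 1 with Lemma 1 of [11]). The original proof estimates the squared mean of every "boundary segment" to a tolerance depending on its length, then transfers these estimates to splits. We work with the square root of the gain of a split. It is the absolute value of a linear statistic whose noise level is the same for all splits, so neither stage is needed.
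- *Lower bound* (Theorem 2 of [11]). The original argument uses a reduction to testing, an imported Hellinger-distance bound, and a Chernoff bound that requires large $k$. It also loses a square in its last step, and its instance can be solved without samples. We use a sawtooth with many best approximations, one algebraic identity, and one variance computation.

Appendix A matches our statements to the printed ones and explains the corrections that those need.

**Prior Work.** We know of no proofs of these results other than those in [11]. Our ingredients have earlier sources. The linear statistic is the unbalanced Haar coefficient [5]. Moving a target toward one of several best approximations is a device from learning theory [7, 8, 9], and hiding independent signs is Assouad's method [2]. The layout in triples of blocks comes from [11].

**Outline.** Section 2 sets up the two problems, and Section 3 contains the proofs. Section 4 discusses related work.

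## 2. PROBLEM FORMULATION

### 2.1 Data and Visualizations

**Data Model.** There are $m$ ordered groups. Each query to group $i$ returns an independent sample from a distribution $D_i$ with mean $\mu_i$. For $x\in\mathbb{R}^m$, let $\|x\|^2=\frac1m\sum_i x_i^2$, and let $x_S$ be the average of $x$ over a set $S$ of groups.

A random variable $X$ is *sub-Gaussian with parameter* $\sigma^2$ if $\mathrm{E}\,e^{\lambda(X-\mathrm{E}X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For independent variables of this kind, Hoeffding's inequality states that

$$\Pr\Big[\Big|\sum_\ell c_\ell(X_\ell-\mathrm{E}X_\ell)\Big|>\tau\Big]\le 2\exp\Big(-\frac{\tau^2}{2\sigma^2\sum_\ell c_\ell^2}\Big).\tag{1}$$

**Definition 1.** *A $k$-segment approximation is a partition of the groups into $k$ intervals, called segments, with a value for each segment. We identify it with the resulting vector $\nu\in\mathbb{R}^m$. Its error is $\mathrm{err}(\nu)=\|\mu-\nu\|^2$.*

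**Definition 2.** *A split $s=(T,U)$ cuts a segment $S$ into nonempty intervals $T$ and $U$. Its improvement potential $\phi(s)$ is the resulting decrease in error when all segments carry their true means.*

### 2.2 Problem Statement

**Problem 1.** *Given a partition into $k<m$ segments, find with probability at least $1-\delta$ a split whose improvement potential is within $\epsilon$ of the largest.*

**Problem 2.** *Find with probability at least $2/3$ a $k$-segment approximation whose error is within $\epsilon$ of the smallest.*

As in [11], the upper bound concerns Problem 1 and the lower bound concerns Problem 2.

## 3. VISUALIZATION ALGORITHMS

We first describe the best split when the means are known. We then bound the effect of sampling, prove the lower bound, and give two extensions.

### 3.1 Case 1: Known Means

For a split $s=(T,U)$ of $S$, define the *contrast*

$$\theta_s(x)=\sqrt{\frac{|T|\,|U|}{|S|\,m}}\;(x_T-x_U).$$

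Substituting $|S|x_S=|T|x_T+|U|x_U$ gives

$$\frac{|T|}{m}x_T^2+\frac{|U|}{m}x_U^2-\frac{|S|}{m}x_S^2=\theta_s(x)^2.\tag{2}$$

A partition whose segments carry their true means has error $\|\mu\|^2-\sum_S\frac{|S|}{m}\mu_S^2$. Hence $\phi(s)=\theta_s(\mu)^2$, and a best split $s^*$ maximizes $|\theta_s(\mu)|$.

### 3.2 Case 2: Sampled Means

**Approach.** *ISplit* draws $C$ fresh samples from each group, forms the vector $\tilde\mu$ of sample means, and chooses a split $s^\dagger$ maximizing $\theta_s(\tilde\mu)^2$. We compare the contrasts of $s^\dagger$ and $s^*$, and square only at the end.

**Theorem 1.** *Let each $D_i$ be sub-Gaussian with parameter $\sigma^2$ and mean in $[0,a]$. If*

$$C\ge\frac{8a^2\sigma^2}{\epsilon^2m}\ln\frac{2m}{\delta},$$

*then $\phi(s^*)-\phi(s^\dagger)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* The statistic $\theta_s(\tilde\mu)$ is a linear combination of the samples with mean $\theta_s(\mu)$. Its squared coefficients sum to

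$$\frac{|T|\,|U|}{|S|\,m}\Big(\frac1{C|T|}+\frac1{C|U|}\Big)=\frac1{mC}.$$

Put $\tau=\epsilon/(2a)$. There are fewer than $m$ splits, so by (1), with probability at least $1-\delta$, all of them satisfy $|\theta_s(\tilde\mu)-\theta_s(\mu)|\le\tau$. The choice of $s^\dagger$ then gives $|\theta_{s^*}(\mu)|-|\theta_{s^\dagger}(\mu)|\le2\tau$. Every split has $|\theta_s(\mu)|\le a/2$, since $|T||U|\le|S|m/4$. Factoring the difference of squares yields $\phi(s^*)-\phi(s^\dagger)\le2\tau a=\epsilon$. □

The same event controls the error of the picture actually displayed, which carries sample means. Using sample means adds $\sum_S\frac{|S|}{m}(\tilde\mu_S-\mu_S)^2$ to the error of a partition. By (2), a split raises this term by $\theta_s(\tilde\mu-\mu)^2\in[0,\tau^2]$. So the displayed error after $s^\dagger$ exceeds that after any other split by at most $\epsilon+\epsilon^2/(4a^2)$.

### 3.3 Deriving the Lower Bound

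The algorithm may now be randomized, choose groups adaptively, and decide when to stop.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $2\le k<m$, $\rho=1-k/m$, and $0<\epsilon\le c\rho$. An algorithm that solves Problem 2 for all $\{0,1\}$-valued data draws, on some such data, at least $c\rho^3k/\epsilon^2$ samples in expectation.*

The argument in [11] takes $m$ to be a multiple of $3k/2$. There $\rho\ge1/3$, so Theorem 2 gives $\Omega(k/\epsilon^2)$, and in particular $\Omega(\sqrt k/\epsilon^2)$.

**Approach.** We build a sawtooth in which each of $r$ teeth offers two equally good choices, and break the ties by hidden signs. A good approximation reveals most of the signs, while one sample reveals very little.

**Construction.** Let $r=\lceil\rho k/4\rceil$. Then $r\le m-k$. Also $2r<k$, except when $k=2$ and $r=1$. Let $t=\lfloor m/(k+r)\rfloor\ge1$, so that

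$$t\ge\frac{m}{2(k+r)}\ge\frac m{3k}.$$

Cut the groups into $k+r$ consecutive *blocks* of size $t$, enlarging one block to absorb the remainder. The enlarged block is the last one if $k\ge3$, and the middle one if $k=2$. Let $b\in\mathbb{R}^m$ take the values

$$-1,\ 0,\ 1,\ -1,\ 0,\ 1,\ \ldots$$

on successive blocks. The first $r$ triples of blocks are the *teeth*. If $k\ge3$, the last block lies outside them.

For $z\in\{-1,1\}^r$, obtain $\nu^z$ from $b$ as follows: in tooth $j$, merge the middle block with its neighbor of value $z_j$, and average $b$ over their union. This leaves $k$ segments, with values in $[-1,1]$. On the middle block of tooth $j$, $\nu^z$ equals $hz_j$ with $h\ge1/4$. Indeed, $h=1/2$ if $k\ge3$, and $h=t/(m-t)\ge t/(2t+2)$ if $k=2$.

**Lemma 1.** *Every $\nu^z$ minimizes $\|b-\nu\|$ over $k$-segment approximations $\nu$.*

*Proof.* On each block, replace $\nu$ by whichever of its values there is closest to $b$. This increases neither the distance to $b$ nor the number of changes of value. So we may assume that $\nu$ has at most $k$ segments, each a union of blocks. If $k=2$, the best candidates are the two vectors $\nu^z$, which tie by symmetry.

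If $k\ge3$, a segment of $\ell$ blocks contributes at least $(\ell-1)t/2$ to $\sum_i(b_i-\nu_i)^2$. This is trivial for $\ell=1$. For $\ell=2$, it holds because the two values of $b$ differ by at least 1. For $\ell\ge3$, any three consecutive blocks contribute at least $2t$, and $2\lfloor\ell/3\rfloor\ge(\ell-1)/2$. There are $k+r$ blocks, so the total is at least $rt/2$. Each $\nu^z$ attains this value. □

*Proof of Theorem 2.* The map $x\mapsto4x-2$ multiplies errors by 16, so after adjusting $c$ we may use data with values $\pm2$. Put $\gamma=1536\,\epsilon/\rho$, which is at most 1 for small $c$. Choose $z$ uniformly at random, and let the data have means

$$\mu^z=(1-\gamma)b+\gamma\nu^z\in[-1,1]^m.$$

Let $N$ be the number of samples drawn; we may assume $\mathrm{E}N<\infty$. Let $\nu$ be the output. Let $\hat z_j\in\{-1,1\}$ be the sign of its average on the middle block of tooth $j$, counting zero as positive.

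*Step 1: a good output reveals the signs.* Expanding the squares and applying Lemma 1 gives

$$\mathrm{err}(\nu)-\mathrm{err}(\nu^z)=(1-\gamma)\big(\|b-\nu\|^2-\|b-\nu^z\|^2\big)+\gamma\|\nu-\nu^z\|^2\ \ge\ \gamma\|\nu-\nu^z\|^2.\tag{3}$$

So success implies $\|\nu-\nu^z\|^2\le\epsilon/\gamma$. If $\hat z_j\ne z_j$, the averages of $\nu$ and $\nu^z$ on that middle block differ by at least $1/4$. The block then contributes at least $t/(16m)\ge1/(48k)$ to $\|\nu-\nu^z\|^2$. Hence, on success, at most $48k\epsilon/\gamma=\rho k/32\le r/8$ signs are wrong. It follows that

$$\mathrm{E}\sum_j z_j\hat z_j\ \ge\ \frac23\cdot\frac{3r}4-\frac13\cdot r=\frac r6.\tag{4}$$

*Step 2: one sample reveals little.* Let the *history* consist of the algorithm's random seed and the samples seen so far. Let $Y_j$ be the conditional mean of $z_j$ given the history, so initially $Y_j=0$. The likelihood of a history has one factor per sample, and each factor involves at most one sign. Thus the signs remain conditionally independent. A sample from tooth $j$ changes only $Y_j$, and a sample outside the teeth changes nothing.

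Condition on a history after which the algorithm draws $X$ from group $i$ in tooth $j$. The updated value $Y_j'=\mathrm{E}[z_j\mid X]$ has mean $Y_j$, and

$$\mathrm{Cov}(Y_j',X)=\mathrm{Cov}(z_j,X)=\gamma\,\mathrm{Cov}(z_j,\nu^z_i)\in[-\gamma,\gamma].$$

Also $\mathrm{Var}\,X=4-(\mathrm{E}X)^2\ge3$. Since $X$ takes only two values, $Y_j'$ is an affine function of $X$. Therefore

$$\mathrm{E}\big[(Y_j')^2\big]-Y_j^2=\mathrm{Var}\,Y_j'=\frac{\mathrm{Cov}(Y_j',X)^2}{\mathrm{Var}\,X}\le\frac{\gamma^2}3.$$

Sum this over the first $\min(n,N)$ samples, take expectations, and let $n\to\infty$. By bounded convergence, the final values satisfy $\mathrm{E}\sum_jY_j^2\le\gamma^2\,\mathrm{E}N/3$.

The final history determines $\hat z$. So (4) and the Cauchy–Schwarz inequality give

$$\frac r6\le\mathrm{E}\sum_jY_j\hat z_j\le\sqrt{r\gamma^2\,\mathrm{E}N/3}.$$

Thus $\mathrm{E}N\ge r/(12\gamma^2)\ge\rho^3k/(48\cdot1536^2\epsilon^2)$. This is an average over $z$, so the bound holds for some fixed $z$. □

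### 3.4 Extensions

**Reusing Samples.** All intervals together have at most $m^3$ splits. With $\ln(2m^3/\delta)$ in place of $\ln(2m/\delta)$, the proof of Theorem 1 covers them all. One batch of samples then serves every iteration, with total failure probability at most $\delta$.

**Heatmaps.** A heatmap with $M$ cells is refined by cutting a rectangle into two or four. A $p\times q$ rectangle has $pq-1$ such cuts, so there are fewer than $M$ candidates. Each is a sequence of at most three two-way splits. Since (2) holds for any disjoint $T$ and $U$, the gain is the squared Euclidean length of a vector of at most three contrasts. This length is at most $a/2$, because the gain is at most the variance of the cell means.

Take $C\ge\frac{24a^2\sigma^2}{\epsilon^2M}\ln\frac{6M}{\delta}$. By (1), with probability at least $1-\delta$, every contrast is estimated to within $\epsilon/(2\sqrt3\,a)$. Every length is then estimated to within $\epsilon/(2a)$, and the proof finishes as in Theorem 1. This gives the heatmap guarantee of [11, Theorem 8 with Lemma 5], where the leading constant is 800.

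## 4. RELATED WORK

**Greedy Splitting.** Fryzlewicz [5] chooses breakpoints by maximizing unbalanced Haar coefficients, which are our contrasts up to normalization. Klusowski [6] expresses the splitting rule of regression trees as a correlation with a decision stump. Identity (2) is standard in this literature, and the formula for $\phi$ also appears in [11]. Theorem 1 applies this viewpoint to *ISplit*.

**Lower Bounds from Ties.** Lee, Bartlett and Williamson [8] connected slow learning under squared loss to nonconvexity; Mendelson and Williamson [10] discuss a gap in that argument. The perturbation behind (3) is the one used by Mendelson [9] and by Lecué and Mendelson [7] against empirical risk minimization. Bartlett, Linder and Lugosi [3] use many nearly tied solutions to prove a minimax bound for quantizer design. Lemma 1 supplies exact ties for segment approximations.

**Hidden Signs.** Step 2 is a form of Assouad's method [2], carried out by the standard device of tracking the second moment of a posterior mean. Related Bayesian arguments handle adaptive measurements in [1]. Bounds of order $k/\epsilon^2$ are well known for learning histogram distributions in total variation [4]. That distance is not squared, so those bounds do not give Theorem 2.

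## 5. CONCLUSIONS

Both sample bounds reflect the fact that a nearly tied split has a cost linear in the uncertainty about the means. The upper bound therefore needs only one linear statistic per split, and the lower bound needs only many independent ties. We have not optimized the constant in Theorem 2 or its dependence on $\rho$.

## APPENDIX

## A. COMPARISON WITH THE ORIGINAL STATEMENTS

**The Error Guarantee.** Theorem 1 of [11] concludes that $\mathrm{err}'(L^\dagger_{k+1})-\mathrm{err}'(L^*_{k+1})\le\epsilon$. Its proof identifies this difference with $\phi(s^*)-\phi(s^\dagger)$, which is the quantity we bound.

That theorem is phrased conditionally. It assumes $|\tilde\mu_T^2-\mu_T^2|\le\epsilon m/(6|T|)$ for every current segment and every piece of a split, and Lemma 1 of [11] is meant to supply this assumption. Our proof bypasses both steps. For completeness, the conditional form also follows from (2), by the argument of [11]. Each $\theta_s(\tilde\mu)^2-\theta_s(\mu)^2$ is a sum of three terms of size at most $\epsilon/6$, so maximizing the estimate loses at most $\epsilon$.

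**The Sample Size.** The printed value is $\lceil\frac{288a\sigma^2}{\epsilon^2m}\ln\frac{4m}{\delta}\rceil$, but the accompanying calculation requires $a^2$ in place of $a$. The square is necessary. Scaling the data by $\lambda$ and $\epsilon$ by $\lambda^2$ leaves the problem unchanged, yet divides the expression inside the ceiling by $\lambda$. Our sample size is at most the corrected one for every $a$, and at most the printed one for $a\le36$. The original calculation also uses $|\tilde\mu_T+\mu_T|\le2a$, which can fail for unbounded samples. Our proof needs a bound only on the true means.

**The Original Hard Instance.** All means in that instance equal $1/2\pm\epsilon'$, where $\epsilon'=217\epsilon$. The constant output $1/2$ has error $(\epsilon')^2\le\epsilon$ once $\epsilon\le217^{-2}$, so no samples are needed. The last line of the original proof has $\epsilon'/216$ where its earlier estimates give $(\epsilon')^2/216$. This is why our teeth have constant height.

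**The Meaning of "$\epsilon$-Close".** Problem 2 uses excess squared error, as does the proof in [11]. Our bound also covers the other natural readings. By (3), $\nu^z$ is the unique optimum, so an output within squared distance $\epsilon$ of the optimum satisfies the bound needed in Step 1. For means in $[0,1]$ and $\epsilon\le1$, an excess of $\epsilon$ in unsquared error implies an excess of at most $3\epsilon$ in squared error.

**The Range of $k$.** Theorem 2 of [11] states no range, although its proof works with $2\le k\le2m/3$. Some restriction is necessary for $\{0,1\}$-valued data. Given a partition, averaging $n$ samples from uniformly chosen groups in each segment adds expected error at most $1/(4n)$. So $O(k/\epsilon)$ samples suffice when the partition is forced, that is, for $k=1$ or $k=m$.

For $k=m-1$, one must choose a pair of neighbors to merge. The cost is a squared contrast, and these contrasts have size at most $1/\sqrt{2m}$. Run the proof of Theorem 1 with this bound in place of $a/2$, minimizing instead of maximizing, and then estimate the values. This takes $O\big(m/\epsilon+\log m/(m\epsilon^2)\big)$ samples in total. Hence no bound $\Omega(\sqrt k/\epsilon^2)$ holds uniformly over $2\le k<m$, and Theorem 2 must depend on $\rho$.
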